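# KUHN-TUCKER CONDITIONS FOR BILEVEL PROGRAMMING PROBLEMS WITH FRACTIONAL CALMNESS AT BOTH LEVELS

Claude

*Autonomous unpublished manuscript*

Ye and Zhu derived a Kuhn-Tucker condition for the bilevel programming problem from partial calmness and the lower level Mangasarian-Fromovitz condition. These hypotheses supply an exact linear penalty at each level. It is shown that both can be weakened at once, assuming a compactness condition on the lower level solutions and an error bound for the explicit constraints. Let the data be $C^{1,\alpha}$ and the problem partially calm of order $\theta$. Let the lower level problem at the reference parameter have finitely many solutions $z$, with calmness exponents $\eta_z$ and growth exponent $\gamma$. Then the same Kuhn-Tucker condition holds whenever $\theta\prod_z\eta_z>\max\{1-\alpha\gamma,1/(1+\alpha)\}$, and this threshold is sharp. For possibly infinite solution sets, a closed version of the condition is derived under a lower level qualification weaker than calmness. Finally, for ordinary partial calmness, a compact follower's domain and a Mangasarian-Fromovitz reference solution, the weakest lower level qualification for the closed version is identified. This is done for $C^1$ data, and for smoother data when the solution set is finite.

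KEY WORDS: Bilevel programming, Kuhn-Tucker conditions, partial calmness, lower order penalty, weakest constraint qualification.

Mathematics Subject Classification 2020: Primary: 90C46; Secondary: 90C31, 91A65.

## 1. INTRODUCTION

Two decision makers act in turn. The *leader* announces $x\in R^n$, and the *follower* replies with a global solution of

$$(P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\ \ y\in Y.$$

Write $S(x)$ for the solution set and $V(x)$ for the optimal value. With ties broken in the leader's favour, the leader solves

$$\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\ \ y\in S(x).$$

Here $Y\subset R^m$ is closed, $g$ and $G$ have finitely many components, and all functions are continuously differentiable. An equality constraint is entered as two inequalities.

Let $w^*=(x^*,y^*)$ be a solution. The main theorem of Ye and Zhu [18, Theorem 3.1], stated there without $G$, asserts that

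$$0=\nabla F(w^*)+\nabla G(w^*)^Ts+\nabla g(w^*)^Tr+\mu\Big[\nabla f(w^*)-\sum_i\lambda_i\big(\nabla_xf(x^*,z_i)+\nabla_xg(x^*,z_i)^T\pi_i,\ 0\big)\Big].\tag{1}$$

In (1), $\mu>0$, the vectors $r,s\ge0$ vanish on the inactive constraints, the $\lambda_i$ are finitely many convex weights, and $\pi_i$ is a Lagrange multiplier of $(P_{x^*})$ at $z_i\in S(x^*)$. The theorem has two principal hypotheses. The first is *partial calmness*: a multiple of $f-V$ is an exact penalty for the leader. The second is the Mangasarian-Fromovitz condition (MFCQ) on $S(x^*)$.

Later work confined MFCQ to $y^*$ under inner semicontinuity of $S$ [5], or replaced it by quasi-normality [7], [17] or by R-regularity and constant rank type conditions [12]. These hypotheses make $V$ Lipschitz and still give the follower an exact linear penalty (Remark 3.1). Partial calmness is known to be restrictive [8]. Bai and Ye [1] require calmness only in a direction, with $V$ directionally Lipschitz. The combined program [19], [10] is partially calm more often, but its optimality conditions contain second derivatives. In [13] the convex combination in (1) is removed when $V$ has a Fréchet subgradient. The conclusions of these last four papers differ from (1), and we do not claim to contain them.

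The closest work on fractional penalties is that of Yang and Meng [16]. They obtain multipliers for single level programs from calmness of order less than one, and the exponent $1/2$ is already critical in that setting. Semi-infinite programs are treated in [15].

Our question is how much exactness (1) needs at each level. We do not differentiate $V$. Instead we move a solution of $(P_x)$ back to the parameter $x^*$, as Gauvin and Tolle [6] do under MFCQ. We allow the resulting point to be infeasible, and compare its infeasibility with the follower's gain.

The basic estimate is proved in §2. In §3 it yields a closed version of (1) under a joint condition on the two levels, and the theorem of [18] is recovered. The main result, Theorem 4.1 in §4, gives (1) itself for finitely many lower level solutions when the product of all calmness exponents exceeds an explicit threshold. In §5 we show that this threshold is sharp and prove converses to the result of §3.

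## 2. MULTIPLIERS AND AN ESTIMATE FOR THE LOWER LEVEL GAP

Fix a feasible point $w^*=(x^*,y^*)$ of BLPP and put $V^*=V(x^*)$. Let

$$\Omega=\{(x,y):G(x,y)\le0,\ g(x,y)\le0,\ y\in Y\}.$$

The follower's *violation* and *gain* at the parameter $x^*$ are

$$\nu(y)=\max\{0,\max_i g_i(x^*,y)\},\qquad D(y)=V^*-f(x^*,y).$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Thus $\omega(Cs)\le C\omega(s)$ for $C\ge1$. A function $\psi$ is $C^{1,\omega}$ if locally $|\nabla\psi(w)-\nabla\psi(w')|\le C\omega(|w-w'|)$. We write $C^{1,\alpha}$ when $\omega(s)=s^\alpha$.

The following assumptions are in force in §§2–4.

**(A1)** $Z$ is a compact subset of $S(x^*)\cap\operatorname{int}Y$ containing $y^*$. Whenever $(x_k,y_k)\to w^*$ in $\Omega$, there are, along a subsequence, points $z_k\in S(x_k)$ converging to a point of $Z$.

**(A2)** For $w$ near $w^*$, $\operatorname{dist}(w,\Omega)\le C\max\{0,\max_jG_j(w),\max_ig_i(w)\}$.

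**(A3)** $f,g,G$ are $C^{1,\omega}$ near $\{x^*\}\times Z$.

Any $C^1$ data satisfy (A3) for some modulus. Assumption (A2) follows from MFCQ for the joint system at $w^*$, including the version of MFCQ with equalities [14]. If $Y$ is compact and $S(x^*)\subset\operatorname{int}Y$, then (A1) holds with $Z=S(x^*)$. Indeed, $f(x_k,z_k)\le f(x_k,y_k)\to V^*$, so cluster points of $z_k\in S(x_k)$ solve $(P_{x^*})$.

*Remark 2.1:* No compactness condition is displayed in [18], but its proof rests on a theorem of Clarke that assumes one [4, Hypothesis 6.5.1]. That hypothesis gives (A1) by the argument above. Some such condition is needed. For $F=x+y^2$ and $f=y^2(xy-1)^2-x^2y^2$ without constraints, $V(x)\le-1$ when $x\ne0$. The origin is therefore partially calm, yet (1) fails.

For $z\in Z$ define the polyhedral cone

$$M(z)=\{(\lambda,\pi)\ge0:\ \lambda\nabla_yf(x^*,z)+\nabla_yg(x^*,z)^T\pi=0,\ \langle\pi,g(x^*,z)\rangle=0\}.$$

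Its elements with $\lambda>0$ are the *normal* multipliers. Put

$$A(z,\lambda,\pi)=\lambda\nabla f(w^*)-\big(\lambda\nabla_xf(x^*,z)+\nabla_xg(x^*,z)^T\pi,\ 0\big).$$

Let $N$ be the convex cone generated by the gradients of the components of $G$ and $g$ active at $w^*$, and let $N^\circ$ be its polar.

We say that **(KT)** holds if (1) is solvable with all $z_i\in Z$. We say that the closed version **(CKT)** holds if the right side of (1), with all $z_i\in Z$, can be made arbitrarily small. In (CKT) all derivatives are still evaluated at $x^*$ and at exact lower level solutions.

**Lemma 2.1:** *Suppose every $z\in Z$ has a normal multiplier. Let $K$ be the convex cone generated by $N$ and all $A(z,\lambda,\pi)$ with $z\in Z$, $(\lambda,\pi)\in M(z)$. Then (CKT) holds if and only if $-\nabla F(w^*)\in\operatorname{cl}K$. For finite $Z$ this is equivalent to the solvability of*

$$0\in\nabla F(w^*)+\sum_{z\in Z}A(z,\lambda_z,\pi_z)+N,\qquad(\lambda_z,\pi_z)\in M(z).\tag{2}$$

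*If (2) is solvable, it has a solution with $\lambda_{y^*}>0$. A solution with all $\lambda_z>0$ gives (KT).*

*Proof:* The map $A$ is linear in $(\lambda,\pi)$. Hence a nonempty sum of terms $A$ with normal multipliers has the form of the last term of (1), where $\mu$ is the sum of the $\lambda$'s. Adding a small normal multiplier makes any multiplier normal, which proves the first claim. For finite $Z$ the cone $K$ is polyhedral, hence closed. Finally, if $(1,\pi^*)\in M(y^*)$, then $A(y^*,1,\pi^*)+\nabla g(w^*)^T\pi^*=0$, and this identity can be added to any solution of (2). ■

Lower level Fritz John multipliers, as in (2), were used for generalized semi-infinite programs in [9]. In (2), however, the coefficient of $\nabla F$ is one.

We say that a direction $d\in R^{n+m}$ has *margin* $b\in R$ at $z$ if

$$\langle A(z,\lambda,\pi),d\rangle+\lambda b\le0\qquad\forall(\lambda,\pi)\in M(z).$$

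**Lemma 2.2:** *Let $d_1,\dots,d_j$ have margins $b_1,\dots,b_j$ at $z\in Z$. Let $0<t_k\to0$ and $0\le t_{lk},r_k\le t_k$. Suppose*

$$w_k=(x_k,y_k)=w^*+\sum_lt_{lk}d_l+O\big(r_k+t_k\omega(t_k)\big),\qquad z_k\to z,\qquad g(x_k,z_k)\le0.$$

*Then there are $\zeta_k\to z$ and $C>0$ such that, with $\varepsilon_k=Ct_k\omega(t_k+|\zeta_k-z|)$, for all large $k$*

$$\nu(\zeta_k)\le\varepsilon_k+Cr_k,\qquad f(w_k)-f(x_k,z_k)+\sum_lt_{lk}b_l\le D(\zeta_k)+\varepsilon_k+Cr_k.\tag{3}$$

*Proof:* Let $u_l$ be the $x$-part of $d_l$. Consider the following linear system in $e_l\in R^m$:

$$\begin{aligned}\langle\nabla f(x^*,z),(u_l,e_l)\rangle&\ge\langle\nabla f(w^*),d_l\rangle+b_l,\\ \langle\nabla g_i(x^*,z),(u_l,e_l)\rangle&\ge0\qquad\text{if }g_i(x^*,z)=0.\end{aligned}\tag{4}$$

The nonnegative combinations of these inequalities that eliminate $e_l$ are given by the elements of $M(z)$. By Farkas' lemma, the margin condition is exactly the condition for (4) to be solvable.

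Choose solutions $e_l$ and put $\zeta_k=z_k-\sum_lt_{lk}e_l$. The segment from $(x^*,\zeta_k)$ to $(x_k,z_k)$ has length $O(t_k)$ and lies within $|\zeta_k-z|+O(t_k)$ of $(x^*,z)$. By (A3), for $\psi=f$ or $\psi=g_i$,

$$\psi(x_k,z_k)-\psi(x^*,\zeta_k)=\sum_lt_{lk}\langle\nabla\psi(x^*,z),(u_l,e_l)\rangle+O\big(r_k+t_k\omega(t_k+|\zeta_k-z|)\big).$$

For an active $g_i$ the sum is nonnegative, while an inactive $g_i$ is eventually negative at $(x^*,\zeta_k)$. This gives the first inequality in (3). For $\psi=f$, (4) bounds the sum below by

$$\sum_lt_{lk}\big(\langle\nabla f(w^*),d_l\rangle+b_l\big)=f(w_k)-V^*+\sum_lt_{lk}b_l+O\big(r_k+t_k\omega(t_k)\big),$$

which gives the second. ■

Suitable points $w_k$ come from (A2). If $d_1,\dots,d_j\in N^\circ$, the constraint violation at $w^*+\sum_lt_{lk}d_l$ is $O(t_k\omega(t_k))$. Hence there are

$$w_k=w^*+\sum_lt_{lk}d_l+O(t_k\omega(t_k))\in\Omega.\tag{5}$$

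## 3. NECESSARY CONDITIONS OF KUHN-TUCKER TYPE FOR A GENERAL PENALTY

A *gauge* is a nondecreasing function $\varphi:R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and satisfies $\liminf_{s\downarrow0}\varphi(s)/s>0$. By (A1), $V(x)$ is finite for all $(x,y)\in\Omega$ near $w^*$.

**Definition 3.1:** *BLPP is $\varphi$-partially calm at $w^*$ if*

$$F(w)-F(w^*)+\varphi\big(f(w)-V(x)\big)\ge0\qquad\text{for all }w=(x,y)\in\Omega\text{ near }w^*.$$

*It is partially calm of order $\theta\in(0,1]$ if this holds with $\varphi(s)=\mu_0s_+^\theta$ for some $\mu_0>0$.*

For $\theta=1$ we call the gauge *linear*. This case is the partial calmness of [18]. Every gauge makes $w^*$ a local solution.

The next definition limits what the follower could gain from a violation as large as the error in Lemma 2.2. It involves the lower level data only at $x=x^*$.

**Definition 3.2:** *$(P_{x^*})$ is $(\varphi,\omega)$-qualified on $Z$ if for each $\beta>0$ there are numbers $0<t_k\to0$ with the following property. Whenever $z\in Z$, $C>0$, $\zeta_k\to z$ and*

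$$\nu(\zeta_k)\le\varepsilon_k:=Ct_k\omega(t_k+|\zeta_k-z|)\quad\text{for all large }k,\tag{6}$$

*one has $\limsup_k\varphi(D(\zeta_k)+\varepsilon_k)/t_k\le\beta$.*

The property passes to subsequences, since the missing terms can be filled in with $\zeta_k=z$.

We call $(P_{x^*})$ *calm* at $z$ if $D\le\kappa\nu$ near $z$ for some $\kappa>0$ (see [3], [4]). For compact $Y$ put

$$\delta(s)=\max\{D(y):y\in Y,\ \nu(y)\le s\}.$$

**Proposition 3.1:** *For a linear gauge, either of the following implies that $(P_{x^*})$ is $(\varphi,\omega)$-qualified on $Z$.*

*(i) At each $z\in Z$,*

$$D(y)_+\,\omega(|y-z|)=o(\nu(y))\qquad\text{as }y\to z.\tag{7}$$

*(ii) $Y$ is compact and $\liminf_{s\downarrow0}\delta(s)/s<\infty$.*

*Calmness at $z$ implies (7). At a point satisfying (7), every sequence $0<t_k\to0$ has the required property.*

*Proof:* In (6) we always have $\varepsilon_k=o(t_k)$.

For (i), suppose that (6) holds and $D(\zeta_k)\ge ct_k$ along a subsequence, with $c>0$. Since $D$ is locally Lipschitz and $D(z)=0$, we get $t_k=O(|\zeta_k-z|)$. Then (6) gives $\nu(\zeta_k)=O\big(D(\zeta_k)\omega(|\zeta_k-z|)\big)$, contrary to (7). Hence $D(\zeta_k)_+=o(t_k)$. Calmness implies (7) because $\omega(|y-z|)\to0$.

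For (ii), take $s_k\downarrow0$ and $L>0$ with $\delta(s_k)\le Ls_k$, and put $t_k=\mu_0Ls_k/\beta$. Under (6), $\nu(\zeta_k)\le s_k$ eventually. Therefore $\mu_0(D(\zeta_k)+\varepsilon_k)\le\beta t_k+o(t_k)$. ■

**Theorem 3.1:** *Assume (A1)–(A3). Let BLPP be $\varphi$-partially calm at $w^*$ and let $(P_{x^*})$ be $(\varphi,\omega)$-qualified on $Z$. Then every $z\in Z$ has a normal multiplier, and (CKT) holds. Moreover, (KT) holds if either*

*(a) $Z=\{y^*\}$, or*

*(b) $\varphi$ is linear and $(P_{x^*})$ is calm at every point of $Z$.*

*Proof:* Suppose $z\in Z$ has no normal multiplier. Then $d=0$ has margin $1$ at $z$. Choose $0<\beta<\liminf_{s\downarrow0}\varphi(s)/s$ and the corresponding $t_k$. Lemma 2.2 with $w_k=w^*$, $z_k=z$, $t_{1k}=t_k$ and $r_k=0$ gives (6) and $t_k\le D(\zeta_k)+\varepsilon_k$. This contradicts the choice of $\beta$.

Suppose (CKT) fails. By Lemma 2.1 and separation, there is $d\in N^\circ$ with $\langle\nabla F(w^*),d\rangle=-1$ and margin $0$ at every point of $Z$. Take $t_k$ for $\beta=1/2$, and take $w_k=w^*+t_kd+O(t_k\omega(t_k))\in\Omega$ from (5). By (A1), along a subsequence there are $z_k\in S(x_k)$ with $z_k\to z\in Z$. Lemma 2.2 gives $\zeta_k$ satisfying (6) and

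$$t_k+o(t_k)=F(w^*)-F(w_k)\le\varphi\big(f(w_k)-V(x_k)\big)\le\varphi(D(\zeta_k)+\varepsilon_k).$$

This contradicts $\beta=1/2$. Thus (CKT) holds, and (a) follows from Lemma 2.1.

In case (b), compactness gives one calmness constant $\kappa$ for all of $Z$. Each $(z,0)$ with $z\in Z$ is then a local solution, at $x=x^*$, of the standard elastic problem

$$\min_{y,\sigma}\ f(x,y)+\kappa\sigma\quad\text{s.t.}\quad g_i(x,y)\le\sigma\ \ \forall i,\quad\sigma\ge0.$$

Its Fritz John multipliers at $(z,0)$ correspond to the $(\lambda,\pi)\in M(z)$ with $\sum_i\pi_i\le\kappa\lambda$. Consequently the compact set

$$Q=\Big\{A(z,1,\pi):z\in Z,\ (1,\pi)\in M(z),\ \sum_i\pi_i\le\kappa\Big\}$$

is nonempty. If (KT) fails, then $0$ lies outside the closed convex set $\nabla F(w^*)+\mu_0\operatorname{co}Q+N$. So some $d\in N^\circ$ satisfies $\langle\nabla F(w^*)+\mu_0a,d\rangle\le-1$ for all $a\in Q$. For the elastic problem, $(d,0)$ therefore has margin $b=(1+\langle\nabla F(w^*),d\rangle)/\mu_0$ at each $(z,0)$.

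Choose $w_k$ and $z_k\to z$ as before, for any $t_k\downarrow0$. The proof of Lemma 2.2 uses only smoothness and feasibility, so it applies to the elastic problem with the points $(w_k,0)$ and $(z_k,0)$. It gives $(\zeta_k,\sigma_k)\to(z,0)$ with

$$\nu(\zeta_k)\le\sigma_k+o(t_k),\qquad f(w_k)-V(x_k)+t_kb\le D(\zeta_k)-\kappa\sigma_k+o(t_k).$$

By calmness the last right side is at most $o(t_k)$. Hence $F(w_k)-F(w^*)+\mu_0(f(w_k)-V(x_k))\le-t_k+o(t_k)$, contradicting partial calmness. ■

*Remark 3.1:* Case (b) is included for comparison with earlier results; in it the qualification is automatic. Calmness at $z$ follows from a local error bound for $g(x^*,\cdot)\le0$, and hence from MFCQ. So (b) contains [18, Theorem 3.1], read as in Remark 2.1. Calmness also holds if $V$ is Lipschitz near $x^*$ and the joint system $g\le0$ has an error bound at $(x^*,z)$. To see this, project $(x^*,y)$ to a feasible point $(x',y')$ and use $f(x',y')\ge V(x')$. The lower level hypotheses used for smooth data in [5], [12], [17] fall under one of these two cases.

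## 4. A PRODUCT OF CALMNESS EXPONENTS AS A SUFFICIENT CONDITION

We now obtain (KT) itself when neither level need be calm. Fix exponents $\alpha,\gamma,\theta,\eta_z\in(0,1]$. The lower level hypothesis is that, for $y$ near each $z\in Z$,

$$D(y)\le\kappa\,\nu(y)^{\eta_z},\qquad|y-z|\le\kappa\big(\nu(y)+(f(x^*,y)-V^*)_+\big)^\gamma.\tag{8}$$

The first inequality is calmness of order $\eta_z$, and the second is a growth condition. Put

$$\tau=\max\Big\{1-\alpha\gamma,\ \frac1{1+\alpha}\Big\}.$$

**Theorem 4.1:** *Let $F,G,f,g$ be $C^{1,\alpha}$. Assume (A1) with $Z$ finite, (A2) and (8). Let BLPP be partially calm of order $\theta$ at $w^*$.*

*(i) If $\theta\min_{z\in Z}\eta_z>\tau$, then every $z\in Z$ has a normal multiplier, (CKT) holds, and (2) is solvable.*

*(ii) If $\theta\prod_{z\in Z}\eta_z>\tau$, then (KT) holds.*

We first bound the error term of Lemma 2.2.

**Lemma 4.1:** *Assume (8) at $z$. Let $\zeta_k\to z$, $0<t_k\to0$, $0\le r_k\to0$ and $\varepsilon_k=Ct_k(t_k+|\zeta_k-z|)^\alpha$. If $\nu(\zeta_k)\le\varepsilon_k+Cr_k$, then*

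$$\big(D(\zeta_k)+\varepsilon_k+Cr_k\big)_+=O\big((r_k+t_k^{1/\tau})^{\eta_z}\big).$$

*Proof:* Only indices with $D(\zeta_k)+\varepsilon_k+Cr_k>0$ matter. By the first inequality in (8), it suffices to show that $\varepsilon_k=O(r_k+t_k^{1/\tau})$ for them. This is clear when $\varepsilon_k\le r_k$.

Otherwise $\nu(\zeta_k)$ and $(f(x^*,\zeta_k)-V^*)_+$ are both $O(\varepsilon_k)$. By (8), $|\zeta_k-z|=O(\varepsilon_k^\gamma)$, and so

$$\varepsilon_k\le C'\big(t_k^{1+\alpha}+t_k\varepsilon_k^{\alpha\gamma}\big).$$

Thus $\varepsilon_k^{1/(1+\alpha)}$ or $\varepsilon_k^{1-\alpha\gamma}$ is at most a fixed multiple of $t_k$. Since $\varepsilon_k\le1$ eventually, $\varepsilon_k^\tau=O(t_k)$ in both cases. ■

*Proof of Theorem 4.1:* (i) Under (6), Lemma 4.1 with $r_k=0$ gives $\varphi(D(\zeta_k)+\varepsilon_k)=O(t_k^{\theta\eta_z/\tau})=o(t_k)$. So Theorem 3.1 and Lemma 2.1 apply.

(ii) The hypothesis of (i) holds, so every $z\in Z$ has a normal multiplier. Suppose (KT) fails.

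*Step 1: a chain of directions.* We use a deletion procedure in the spirit of facial reduction [2]. Start with $Z_1=Z$. Given $Z_l\ni y^*$, let $(E_l)$ be system (2) with $Z_l$ in place of $Z$.

Suppose $(E_l)$ is solvable. Let $B_l$ be the set of $z\in Z_l$ for which $\lambda_z=0$ in every solution. By the identity in the proof of Lemma 2.1, $y^*\notin B_l$. Also $B_l\ne\varnothing$, for otherwise an average of solutions would have all $\lambda_z>0$ and give (KT).

The linear program of maximizing $\sum_{z\in B_l}\lambda_z$ subject to $(E_l)$ has value $0$. By duality there is $d_l$ with

$$\sum_{z\in B_l}\lambda_z+\Big\langle d_l,\ \nabla F(w^*)+\sum_{z\in Z_l}A(z,\lambda_z,\pi_z)+\xi\Big\rangle\le0$$

for all $(\lambda_z,\pi_z)\in M(z)$ and $\xi\in N$. These variables range over cones. Hence $\langle\nabla F(w^*),d_l\rangle\le0$ and $d_l\in N^\circ$, and $d_l$ has margin $1$ on $B_l$ and margin $0$ on $Z_{l+1}:=Z_l\setminus B_l$.

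The sets $Z_l$ decrease strictly and contain $y^*$, so some $(E_j)$ is unsolvable. Separation from a polyhedral cone then gives $d_j\in N^\circ$ with $\langle\nabla F(w^*),d_j\rangle=-1$ and margin $0$ on $B_j:=Z_j$. The nonempty sets $B_1,\dots,B_j$ partition $Z$.

*Step 2: one scale for each direction.* Let $\bar\eta_l=\min_{z\in B_l}\eta_z$. Then $\theta\bar\eta_1\cdots\bar\eta_j\ge\theta\prod_z\eta_z>\tau$. Put $q_1=1$ and $q_{l+1}=(1+c)q_l/\bar\eta_l$. For small $c>0$,

$$q_l<\bar\eta_lq_{l+1}\quad(l<j),\qquad q_j<\frac{\theta\bar\eta_j}{\tau}\le\frac1\tau\le1+\alpha.\tag{9}$$

Take $t_k\downarrow0$. By (5) there are $w_k=w^*+\sum_lt_k^{q_l}d_l+O(t_k^{1+\alpha})\in\Omega$. Since $F$ is $C^{1,\alpha}$, for large $k$

$$F(w^*)-F(w_k)\ge t_k^{q_j}-O(t_k^{1+\alpha})\ge\tfrac12t_k^{q_j}.\tag{10}$$

By (A1), along a subsequence there are $z_k\in S(x_k)$ with $z_k\to z\in B_l$ for some $l$.

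*Step 3: no such limit is possible.* Suppose $l<j$. At $z$ the directions $d_1,\dots,d_{l-1}$ have margin $0$, and $d_l$ has margin $1$. Apply Lemma 2.2 to these $l$ directions, absorbing the others into $r_k=t_k^{q_{l+1}}$. We have $f(w_k)\ge V(x_k)$, and $r_k\ge t_k^{1/\tau}$ for large $k$. Hence (3) and Lemma 4.1 give

$$t_k^{q_l}=O\big(t_k^{\bar\eta_lq_{l+1}}\big),$$

contrary to (9).

Suppose $l=j$. Then all $j$ directions have margin $0$ at $z$. The two lemmas with $r_k=0$ give $f(w_k)-V(x_k)=O(t_k^{\bar\eta_j/\tau})$. By partial calmness of order $\theta$ and (9),

$$F(w^*)-F(w_k)\le O\big(t_k^{\theta\bar\eta_j/\tau}\big)=o(t_k^{q_j}),$$

contrary to (10). ■

**Corollary 4.1:** *Let the data be $C^{1,1}$, and assume (A2) and (A1) with $Z$ finite. Suppose that at each $z\in Z$ MFCQ holds and $f(x^*,y)\ge V^*+c|y-z|^2$ for nearby feasible $y$, where $c>0$. Then partial calmness of any order $\theta>1/2$ implies (KT).*

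*Proof:* By MFCQ, every $y$ near $z$ is within $O(\nu(y))$ of a feasible point. This gives (8) with $\eta_z=1$ and $\gamma=1/2$. Hence $\tau=1/2$. ■

In the next example Theorem 4.1(ii) applies although neither level is calm.

*Example 4.1:* Let $n=m=2$, and let $Y$ consist of the closed unit discs about $y^*=0$ and $z=(3,0)$. On the first disc let $f=|y|^2$ and $g=-1$. On the second, with $s=y-z$, let

$$f=x_1-s_1^3s_2,\qquad g=s_1^4+s_2^6.$$

Here and below, data given on disjoint compact pieces are joined by smooth cutoffs. Take $x^*=0$ and $F=x_1+x_2^{24}+y_1x_2^{11}$.

Condition (8) holds with $\eta_{y^*}=1$, $\eta_z=11/12$ and $\gamma=1/6$. The follower is not calm at $z$, since $D=t^{11}$ and $\nu=2t^{12}$ at $s=(t^3,t^2)$.

Near $w^*$ we have $f-V=|y|^2+(-x_1)_+$. Young's inequality gives $|y_1x_2^{11}|\le|y_1|^{24/13}+x_2^{24}$, so the problem is partially calm of order $12/13$. It is not partially calm of order one, because at $x=(0,t)$, $y=(-t^{12},0)$ we have $F=t^{24}-t^{23}$ and $f-V=t^{24}$. With $\alpha=1$, the product of the exponents is $11/13>5/6=\tau$.

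## 5. NECESSITY OF THE HYPOTHESES

### 5.1 The Threshold in Theorem 4.1

**Theorem 5.1:** *Let $\alpha,\theta\in(0,1]$, $0<\gamma\le1/(1+\alpha)$, $n\ge1$ and $\eta_1,\dots,\eta_n\in[(1+\alpha)\gamma,1]$. Suppose $\theta\eta_1\cdots\eta_n\le\tau$. Then there is a problem satisfying the standing hypotheses of Theorem 4.1, with $Z=S(x^*)=\{y^*,z_1,\dots,z_n\}$, $\eta_{y^*}=1$ and $\eta_{z_i}=\eta_i$, for which (KT) fails. If $n=1$, (CKT) fails as well.*

*Proof:* Here $\tau=1-\alpha\gamma$. Let $x\in R^n$, $x^*=0$, $y^*=0$, $z_i=3i$, $F=-x_1$ and $Y=\bigcup_{i=0}^n[3i-1,3i+1]$. On the $i$th interval put $s=y-3i$ and define

$$\begin{array}{lll}i=0:&f=s,&g=-s,\\ 0<i<n:&f=x_{i+1}-2|s|^{\eta_i/\gamma},&g=|s|^{1/\gamma}-x_i,\\ i=n:&f=-|s|^{\eta_n/\gamma},&g=|s|^{1/\gamma}-x_n(x_n^2+s^2)^{\alpha/2}.\end{array}$$

All powers of $|s|$ are at least $1+\alpha$. The function $x_n(x_n^2+s^2)^{\alpha/2}$ is homogeneous of degree $1+\alpha$ and smooth away from the origin. Hence the data are $C^{1,\alpha}$. We have $V^*=0$ and $S(0)=Z$. Condition (8) is immediate, $Y$ is compact, and MFCQ holds at $y^*$.

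We claim that $V(x)\le-x_1^{1/\theta}$ when $|x|<1$ and $x_1>0$. Suppose not, so that in particular $V(x)>-x_1$. If $i<n$ and $x_i\ge x_1$, the feasible point $s=x_i^\gamma$ of the $i$th interval gives

$$x_{i+1}>2x_i^{\eta_i}-x_1\ge x_i^{\eta_i}\ge x_1.$$

By induction, $x_n\ge x_1^{\eta_1\cdots\eta_{n-1}}$. On the last interval $s=x_n^{\gamma/\tau}$ is feasible, because $s^{1/\gamma}=x_ns^\alpha$. Therefore

$$V(x)\le-x_n^{\eta_n/\tau}\le-x_1^{\eta_1\cdots\eta_n/\tau}\le-x_1^{1/\theta},$$

a contradiction. Since $f\ge0$ on $\Omega$ near $w^*$, the claim gives partial calmness of order $\theta$.

With $e_i$ the unit vectors of $R^n$, the $x$-part of (1) reads

$$0=-e_1+\sum_{i<n}(\sigma_ie_i-\mu_ie_{i+1}).$$

Here $\mu_i\ge0$ is the total weight of $z_i$, and $\sigma_i=0$ whenever $\mu_i=0$. For $n\ge2$, the coordinates $n,n-1,\dots,2$ give successively $\mu_{n-1}=\dots=\mu_1=0$. Hence $\sigma_1=0$, and the first coordinate gives $0=-1$. For $n=1$ the right side is always $-1$, so (CKT) fails too. ■

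*Remark 5.1:* The restriction on the $\eta_i$ costs nothing when normal multipliers exist. If $(1,\pi)\in M(z)$, then

$$D(y)\le\langle\pi,g(x^*,y)\rangle+O(|y-z|^{1+\alpha}).$$

The growth condition then gives calmness of order $\min\{1,(1+\alpha)\gamma\}$. For $\gamma>1/(1+\alpha)$ the threshold thus becomes $\theta>1/(1+\alpha)$. This is also sharp: take $n=1$ above, with $f=s-|x|^{1+\alpha}$ and $g=-s$ on the last interval.

The finiteness of $Z$ in Corollary 4.1 cannot be replaced by quadratic growth relative to the solution set, however close $\theta$ is to one.

*Example 5.1:* Fix an integer $j\ge1$, and let $x\in R$, $x^*=0$ and $F=-x$. Let $Y$ be the union of $[-1,1]^3$ and a disjoint closed ball about $y^*$. On the ball, $f=|y-y^*|^2$ and no constraint is active. On the cube, with $y=(a,b,c)$, the follower minimizes $c$ subject to

$$a^2\le\tfrac14,\qquad c\ge-b^2\pm a^jb,\qquad c\ge5b^2-a^{2j}-xa.$$

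At $x=0$ feasibility implies $c\ge b^2$. The middle pair of constraints gives this when $|b|\le|a|^j/2$, and the last constraint gives it otherwise. Hence

$$S(0)=\{y^*\}\cup\{(a,0,0):|a|\le\tfrac12\},$$

and $\operatorname{dist}(y,S(0))^2\le2f$ at feasible points. MFCQ holds on $S(0)$.

For small $a>0$ and $x=21a^{2j-1}$, the point $(a,2a^j,-2a^{2j})$ is feasible. So $V(x)\le-2(x/21)^{2j/(2j-1)}$, and the problem is partially calm of order $1-1/(2j)$. On $S(0)$ the last constraint is active only at $a=0$, where its $x$-derivative vanishes. The $x$-part of the right side of (1) is therefore always $-1$, and (CKT) fails.

### 5.2 The Weakest Lower Level Qualification

Fix a problem

$$(P)\qquad\min\ f_0(y)\quad\text{s.t.}\quad g_0(y)\le0,\ \ y\in Y.$$

Assume that $Y$ is compact, that the solution set $S$ lies in $\operatorname{int}Y$, and that MFCQ holds at a given $y^*\in S$.

An *extension* of $(P)$ is a BLPP without upper level constraints such that $f(0,\cdot)=f_0$ and $g(0,\cdot)=g_0$. Every extension satisfies (A1) and (A2) at $w^*=(0,y^*)$ with $Z=S$. We call the multiplier rule *valid* for a smoothness class and a gauge $\varphi$ if (CKT) holds for every extension that has $f,g$ in that class and is $\varphi$-partially calm at $w^*$.

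**Theorem 5.2:** *Let $(P)$ be as above.*

*(i) Let $f_0,g_0$ be $C^{1,\omega}$ and $S$ finite. If the rule is valid for $C^{1,\omega}$ and $\varphi$, then $(P)$ is $(\varphi,\omega)$-qualified on $S\setminus\{y^*\}$. For a linear gauge, validity is equivalent to qualification on $S$.*

*(ii) Let $f_0,g_0$ be $C^1$. The rule is valid for $C^1$ and a linear gauge if and only if $\liminf_{s\downarrow0}\delta(s)/s<\infty$.*

*(iii) Let $f_0,g_0$ be real analytic and $S$ finite. The rule is valid for $C^\infty$ and a linear gauge if and only if*

$$D(y)_+\,|y-z|=o(\nu(y))\quad\text{as }y\to z,\quad\text{for each }z\in S.\tag{11}$$

*Proof:* All the sufficiency statements follow from Proposition 3.1 and Theorem 3.1. Since $(P)$ is calm at $y^*$, for a linear gauge qualification on $S$ and on $S\setminus\{y^*\}$ are equivalent.

For necessity, we construct in each case an extension with $n=1$ such that:

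- $f=f_0$ and $g=g_0$ for $y$ near $y^*$;
- $\nabla_xf$ and $\nabla_xg$ vanish on $\{0\}\times S$;
- $\varphi(V^*-V(t))\ge ct$ for some $c>0$ and all small $t>0$.

With $F=-cx$, the first and third properties give $\varphi$-partial calmness. By the second, the $x$-part of the right side of (1) is always $-c$. So (CKT) fails.

(i) Suppose qualification fails on $S'=S\setminus\{y^*\}$. Choose $r>0$ so that the closed balls of radius $2r$ about the points of $S$ are disjoint and lie in $Y$. Put

$$\Delta(t)=\max\{D(y)+t\omega(t+|y-z|):\ z\in S',\ |y-z|\le r,\ \nu(y)\le t\omega(t+|y-z|)\}.$$

This is positive for $t>0$. We claim that $\liminf_{t\downarrow0}\varphi(\Delta(t))/t>0$. Otherwise $a_k=\varphi(\Delta(s_k))/s_k\to0$ for some $s_k\downarrow0$. Put $t_k=s_k\sqrt{a_k}$. Under (6), eventually $\varepsilon_k\le s_k\omega(s_k+|\zeta_k-z|)$. Hence

$$\varphi(D(\zeta_k)+\varepsilon_k)\le\varphi(\Delta(s_k))=\sqrt{a_k}\,t_k,$$

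and $(P)$ would be qualified on $S'$. This proves the claim.

Let $\tilde\omega(s)=\int_1^2\omega(s\sigma)\psi(\sigma)\,d\sigma$, where $\psi$ is a smooth probability density supported in $(1,2)$. Then $\omega\le\tilde\omega\le2\omega$. A change of variables shows that $\tilde\omega$ is smooth for $s>0$, with $|\tilde\omega^{(i)}(s)|\le C\omega(s)/s^i$ for $i=1,2$. So the function $p(w)=x\tilde\omega(|w|)$ of $w=(x,y)$ satisfies

$$|\nabla p(w)|\le C\omega(|w|),\qquad|\nabla^2p(w)|\le C\omega(|w|)/|w|\quad(w\ne0).$$

It follows that $p$ is $C^{1,\omega}$. Indeed, let $h=|w-w'|$. If $|w|\le2h$, use the first bound at both points. Otherwise integrate the second along the segment, on which the norm exceeds $h$, and use that $\omega(s)/s$ is nonincreasing.

Take smooth cutoffs $\chi_z$ that equal $1$ on the $r$-ball about $z$ and are supported in the $2r$-ball. Subtract $2\sum_{z\in S'}\chi_z(y)p(x,y-z)$ from $f_0$ and from each component of $g_0$. For $t>0$ we have $2p(t,y-z)\ge t\omega(t+|y-z|)$. Hence $V^*-V(t)\ge\Delta(t)$, and all three properties hold.

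(ii) Suppose $\delta(s)/s\to\infty$. By calmness, $D\le\kappa\nu$ on a ball $B$ about $y^*$. So for small $s$ the maximum defining $\delta(s)$ is attained outside $B$. Moreover,

$$b(t):=\inf\{s>0:\delta(s)\ge t\}=o(t).$$

Choose a continuous nondecreasing $h$ with $h(0)=0$ and $h(t)>b(t)/t$ for small $t>0$. Put $\rho(t)=\int_0^{2t}h$ for $t\ge0$ and $\rho(t)=0$ for $t<0$. Then $\rho$ is $C^1$, $\rho'(0)=0$, and $\rho(t)>b(t)$ for small $t>0$.

Let $\chi$ be smooth, equal to $0$ near $y^*$ and to $1$ outside $B$. Keep $f=f_0$ and subtract $\rho(x)\chi(y)$ from each component of $g_0$. Then $V^*-V(t)\ge\delta(\rho(t))\ge t$ for small $t>0$.

(iii) Suppose (11) fails at $z$. Then $z\ne y^*$, and there are $y_k\to z$ with $D(y_k)>0$ and $\nu(y_k)=O(D(y_k)|y_k-z|)$. Along a subsequence, one signed coordinate $\ell(y)$ of $y-z$ satisfies $\ell(y_k)\ge|y_k-z|/\sqrt m$. So for some $C$, the point $z$ lies in the closure of the semianalytic set

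$$T=\{y:D(y)>0,\ g_{0,i}(y)\le CD(y)\ell(y)\ \ \forall i\}.$$

The curve selection lemma [11] states that a point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set. Along such an arc, $D$ is positive and tends to $0$ at $z$. Hence for all small $t>0$ there are $y_t\in T$ with $D(y_t)=t$ and $y_t\to z$.

Let $\chi$ be smooth, equal to $1$ near $z$ and to $0$ near the other points of $S$. Keep $f=f_0$ and subtract $Cx\chi(y)\ell(y)$ from each component of $g_0$. Then $y_t$ is feasible at $x=t$, so $V^*-V(t)\ge t$. The second property holds because $\ell(z)=0$. ■

The follower of Example 4.1 satisfies (11), since $D_+|y-z|=O(\nu^{13/12})$ near $z$. For smooth problems, the weakest qualification is therefore strictly weaker than calmness.

## 6. CONCLUSION AND FUTURE RESEARCH

Under (A1) and (A2), the multiplier rule of Ye and Zhu survives a loss of exactness at both levels. For $C^{1,\alpha}$ data and finitely many lower level solutions satisfying (8), the permissible loss has a sharp bound. The worst lower level exponent governs the closed version of the rule, and the product of all exponents governs the version with normal multipliers. No order $\theta\le1/2$ suffices in general, so problems of that kind still need other hypotheses or optimality conditions such as those of [19].

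Two questions remain. Theorem 5.2 assumes MFCQ at $y^*$ and tests the qualification at the other solutions, so the weakest condition at $y^*$ itself is not determined. For smooth data with non-isolated lower level solutions, (7) is sufficient under ordinary partial calmness, but we have no matching converse.
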